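# An Ehrhard inequality for order statistics, and the power of higher criticism type tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a test that rejects when one of the order statistics $X_{(k)},\dots,X_{(n)}$ of $n$ independent observations falls below a boundary. The higher criticism and one-sided Berk–Jones tests are examples. For a distribution $F$, let $\tau(F)$ be the success probability at which the chance of at least $k$ successes in $n$ trials equals the rejection probability for a sample from $F$. We prove that for independent observations with arbitrary distributions $F_1,\dots,F_n$, the rejection probability is at most the chance of $k$ or more successes in independent trials with probabilities $\tau(F_i)$. In particular, $\tau$ is convex. We also prove a Brunn–Minkowski type inequality, with the Beta quantile in place of the $n$th root, for increasing sets of the uniform order statistics $U_{(k)},\dots,U_{(n)}$. Both inequalities are sharp for every $n$ and $k$. For $k=1$ they are classical, and the second implies Ehrhard's Gaussian inequality by a limiting argument. Applications are given to power against mixtures, to confidence bounds for the proportion of false hypotheses, and to $p$-values.

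## 1. Introduction

Donoho and Jin (2004) proposed higher criticism for testing whether all of $n$ independently tested null hypotheses are true. Like the one-sided tests of Berk and Jones (1979), it rejects when the ordered $p$-values satisfy

$$p_{(j)}\le c_j\quad\text{for some } k_0\le j\le k_1. \tag{1}$$

Li and Siegmund (2015) approximate the significance levels of these tests and compare their power. They use the fact that when the $p$-values have distribution function $F$, the power is the probability that uniform order statistics cross the boundary $F(c_j)$. The transformed boundary need not be convex, and their conclusions about power rest on numerical examples. They find that higher criticism draws much of its power from the first order statistic, and that it beats the Berk–Jones tests only when false hypotheses are very rare. They also find that the choice of $k_0$ matters greatly.

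These findings raise a general question. What can be said exactly about the power function of (1), whatever the boundary, the sample size and the alternative?

For Gaussian shifts the corresponding question is answered by the inequality of Ehrhard (1983), extended to Borel sets by Borell (2003). If $\gamma$ is standard Gaussian measure, then

$$\Phi^{-1}\{\gamma((1-\lambda)A_0+\lambda A_1)\}\ge(1-\lambda)\Phi^{-1}\{\gamma(A_0)\}+\lambda\Phi^{-1}\{\gamma(A_1)\}. \tag{2}$$

Hence, for every convex acceptance region, the probit of the power is a convex function of the mean. Small order statistics are far from Gaussian, so (2) does not apply to (1). We show that there is nevertheless an exact counterpart, in which $\Phi$ is replaced by the distribution function of the first order statistic that the test uses.

We have three aims: (i) to prove this counterpart for one-sided boundaries, in a form that allows the observations to have different distributions; (ii) to prove it for arbitrary increasing sets of uniform order statistics; (iii) to derive sharp finite sample results on power and $p$-values. The inequalities appear to be new when the first index is at least two. This case includes the choice $k_0=4$ of Jeng, Cai and Li (2013). It also arises whenever one asks for several discoveries instead of one.

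Section 2 states the inequalities and relates them to earlier work. Section 3 treats power, Section 4 gives applications, and Section 5 discusses limitations. The main proofs are in the Appendix.

## 2. Inequalities

Fix $1\le k\le n$. Let $U_{(1)}\le\dots\le U_{(n)}$ be uniform order statistics, and put

$$B(u)=P\{U_{(k)}\le u\}=P\{\mathrm{Bin}(n,u)\ge k\},\qquad q=B^{-1}.$$

### 2.1. Boundary crossing probabilities

Let $N(t)=\#\{i:X_i\le t\}$. A *boundary event of order $k$* is an event

$$E=\{N(t)\ge\kappa(t)\text{ for some }t\},$$

where $\kappa$ is any function with values in $\{k,k+1,\dots,\infty\}$. Equivalently, $X_{(j)}\in I_j$ for some $j\ge k$, where $I_j=\bigcup_{t:\kappa(t)\le j}(-\infty,t]$. The event (1) has order $k_0$.

Let $\pi(F)$ be the probability of $E$ when the $X_i$ are independent with common distribution $F$, and define

$$\tau(F)=q\{\pi(F)\}.$$

For the test of Wilkinson (1951), which has $E=\{X_{(k)}\le c\}$, this is just $\tau(F)=F(c)$.

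**Theorem 2.1.** *Let $E$ be a boundary event of order $k$, and let $X_1,\dots,X_n$ be independent with arbitrary distributions $F_1,\dots,F_n$. Then*

$$P(E)\le P\{\xi_1+\dots+\xi_n\ge k\}, \tag{3}$$

*where the $\xi_i$ are independent Bernoulli variables with means $\tau(F_i)$. Consequently, for every mixture $F=\int F_z\,\nu(dz)$,*

$$\tau(F)\le\int\tau(F_z)\,\nu(dz). \tag{4}$$

To obtain (4) from (3), draw $z_1,\dots,z_n$ independently from $\nu$ and apply (3) conditionally with $F_i=F_{z_i}$. Unconditionally the $X_i$ are a sample from $F$, and the $\xi_i$ are independent with common mean $\int\tau(F_z)\,\nu(dz)$.

**Remark.** Wilkinson's test gives equality in (3) and (4) for all distributions. It also shows that $q$ cannot be replaced by the quantile function of $U_{(k+1)}$. With that choice $\tau$ would behave like a multiple of $F(c)^{k/(k+1)}$ near zero, and would not be convex.

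### 2.2. Increasing sets

Put $d=n-k+1$ and $U=(U_{(k)},\dots,U_{(n)})$. A set $A\subset[0,1]^d$ is *increasing* if $u\in A$ and $u\le u'\in[0,1]^d$ coordinatewise imply $u'\in A$. Such sets are the acceptance regions of monotone symmetric tests that do not use the values of the $k-1$ smallest $p$-values. Write $\tau(A)=q(P\{U\notin A\})$.

**Theorem 2.2.** *Let $A_0,A_1,A$ be nonempty closed increasing subsets of $[0,1]^d$, and let $0<\lambda<1$. If $A\supset(1-\lambda)A_0+\lambda A_1$, then*

$$\tau(A)\le(1-\lambda)\tau(A_0)+\lambda\tau(A_1). \tag{5}$$

The sets need not be convex. Equality holds for the sets $\{u_k\ge c\}$ and their Minkowski combinations, where the coordinates are indexed by $k,\dots,n$.

Monotonicity cannot be dropped when $2\le k<n$. The set $\{u_{k+1}-u_k\ge a\}$ has probability $(1-a)^n$, so its $\tau$ is of order $a^{1/k}$ as $a\to0$.

### 2.3. Other inequalities

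When $k=1$ we have $1-q(\pi)=(1-\pi)^{1/n}$. Then (5) follows from the Brunn–Minkowski inequality, which Frey (2008) used to study confidence bands. Inequality (3) becomes

$$P(E^c)\ge\prod_{i=1}^n\{1-\pi(F_i)\}^{1/n}. \tag{6}$$

Here $P(E^c)/n!$ is a mixed volume of the polytopes of Stanley and Pitman (2002), so (6) follows from the Alexandrov–Fenchel inequality. It can also be derived from Brändén and Huh (2020).

For an event of order $k$, (3) is always at least as strong as (6), as one sees by applying (6) to the Bernoulli variables. The difference can be large. Suppose that $k=4$, that $n$ is large, and that $\pi(F_i)$ is $0.05$ for half of the indices and zero for the rest. Then (6) bounds $P(E)$ by about $0.025$, while (3) gives about $0.005$.

The case of (4) in which $E$ involves a single order statistic says that certain Beta distributions are ordered in the convex transform order of van Zwet (1964); see Arab, Oliveira and Wiklund (2021).

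Hoeffding (1956), Bretagnolle (1981) and Barber and Samworth (2025) bound probabilities for heterogeneous observations in terms of their average distribution. Inequality (3) instead uses the $n$ individual distributions. It can be combined with Hoeffding's theorem that a sum of $n$ independent Bernoulli variables with mean $nu\le k-1$ is at least $k$ with probability at most $B(u)$. This gives

$$P(E)\le B(\bar\tau)\qquad\text{whenever }\ \bar\tau=n^{-1}\textstyle\sum_i\tau(F_i)\le(k-1)/n.$$

The proofs of (2) by symmetrization, heat flow or stochastic games (van Handel, 2018) are specifically Gaussian. Ivanisvili (2019) describes obstructions to such inequalities for other measures. Our proof shares with Borell's the use of a maximum principle, but its main ingredient is an inequality for Bernoulli sums. At the end of the Appendix we show that Theorem 2.2 implies (2) in every dimension.

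## 3. Power

### 3.1. The mixture model

Suppose that the $p$-values are independent with distribution function

$$F_\varepsilon(t)=(1-\varepsilon)t+\varepsilon G(t),$$

where $G$ is arbitrary. For a boundary event of order $k$, write $\pi_\varepsilon=\pi(F_\varepsilon)$ and $\alpha=\pi_0$. By (4), $q(\pi_\varepsilon)$ is a convex function of $\varepsilon$. Comparing chords gives the following bounds.

**Corollary 3.1.** *For $0<\varepsilon<\varepsilon'\le1$,*

$$\pi_{\varepsilon'}\ge B\Big(q(\alpha)+\frac{\varepsilon'}{\varepsilon}\{q(\pi_\varepsilon)-q(\alpha)\}\Big), \tag{7}$$

*and*

$$\pi_\varepsilon\le B\big((1-\varepsilon)q(\alpha)+\varepsilon\tau(G)\big). \tag{8}$$

*Both are equalities for Wilkinson's test.*

Thus the power at one mixing fraction gives a lower bound at every larger fraction. The bound uses nothing else about $G$ or the boundary. To raise the power from $\pi>\alpha$ to $\pi'>\pi$, it is enough to multiply $\varepsilon$ by

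$$\frac{q(\pi')-q(\alpha)}{q(\pi)-q(\alpha)}, \tag{9}$$

provided the product is at most one.

Table 1 gives the limit of (9) as $n\to\infty$, computed from gamma quantiles. Its last column is the familiar normal theory rule.

**Table 1.** *Factor (9) for raising the power from 0.5 to 0.9.*

| $\alpha$ | $k=1$ | $k=2$ | $k=4$ | $k=10$ | $k\to\infty$ |
|---|---|---|---|---|---|
| 0.05 | 3.51 | 2.67 | 2.31 | 2.07 | 1.78 |
| 0.01 | 3.36 | 2.45 | 2.06 | 1.82 | 1.55 |
| 0.001 | 3.33 | 2.35 | 1.93 | 1.68 | 1.41 |

### 3.2. Power comparison

Wilkinson's test of level $\alpha$ rejects when $p_{(k)}\le q(\alpha)$, so its power is $B\{F(q(\alpha))\}$. The function $F\mapsto\tau(F)-F(q(\alpha))$ is convex, and it vanishes at the uniform distribution. This proves the following.

**Corollary 3.2.** *Consider a test of exact level $\alpha$ whose rejection region is a boundary event of order $k$. The distributions $F$ against which Wilkinson's test of the same level and order is at least as powerful form a convex set. In particular, for every $G$ there is an $\varepsilon^*\in[0,1]$ such that Wilkinson's test is at least as powerful for $\varepsilon\le\varepsilon^*$, and strictly less powerful for $\varepsilon>\varepsilon^*$.*

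Once it pays to use the later order statistics, it pays at every larger mixing fraction. This is the pattern that Li and Siegmund observed between higher criticism, which leans on its first order statistic, and the Berk–Jones tests.

They also consider a fixed number of false hypotheses, and effects of varying size. Theorem 2.1 covers both. Suppose that exactly $m$ of the $p$-values are nonnull, with distributions $G_1,\dots,G_m$. Then the power is at most

$$P\{\xi_1+\dots+\xi_m+\mathrm{Bin}(n-m,q(\alpha))\ge k\},$$

where the summands are independent and $\xi_i$ is Bernoulli with mean $\tau(G_i)$.

## 4. Applications

### 4.1. Example: confidence bounds and numbers of discoveries

The lower confidence bound of Meinshausen and Rice (2006) for the proportion of false hypotheses has the form

$$\hat\lambda=\sup_{0<t<1}\frac{N(t)/n-t-\beta\delta(t)}{1-t},\qquad\beta\delta(t)\ge0.$$

For $0\le\lambda<1$, the event $\{\hat\lambda>\lambda\}$ occurs exactly when $N(t)/n>\lambda+(1-\lambda)t+\beta\delta(t)$ for some $t$. It is therefore a boundary event of order $\lfloor n\lambda\rfloor+1$. The same is true for the Berk–Jones confidence bound of Li and Siegmund.

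Similarly, a step-up procedure such as that of Benjamini and Hochberg (1995) makes $R=\max\{j:p_{(j)}\le c_j\}$ discoveries. The event $\{R\ge k\}$ is a boundary event of order $k$.

Theorem 2.1 and Corollary 3.1 therefore apply to the upper tail probabilities of $\hat\lambda$ and $R$, with $\alpha$ the null probability of the event in question. For example, suppose that $n$ is large and that ten or more discoveries have probability $0.001$ under the global null and $0.5$ at some small mixing fraction. Increasing that fraction by 70% raises the probability to at least $0.9$, whatever the nonnull distribution and the critical values.

### 4.2. $p$-values of convex statistics

Let $T=T(U_{(k)},\dots,U_{(n)})$, where $T:[0,1]^d\to(-\infty,\infty]$ is convex, lower semicontinuous, nonincreasing in each coordinate and finite on $(0,1]^d$. The following statistics are examples when restricted to indices $j\ge k$:

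- the squared positive parts of the higher criticism and one-sided Berk–Jones statistics;
- the average likelihood ratio of Walther (2013);
- Fisher's statistic.

Put $\alpha^*=B\{(k-1)/(n-1)\}$ for $k\ge2$.

**Corollary 4.1.**

*(i) $T$ has the same distribution as $\psi(U_{(k)})$ for some convex nonincreasing function $\psi$.*

*(ii) If $k\ge2$, then $\alpha^*>1/4$, and $P\{T>b\}$ is convex in $b$ on the range where it is at most $1/4$.*

*(iii) For a boundary event of order $k\ge2$, $\pi(F)$ is convex on the convex set $\{F:\pi(F)\le\alpha^*\}$. For $k<n$ the constant $\alpha^*$ cannot be increased.*

*Proof.* Apply Theorem 2.2 to the sets $\{T\le b\}$. It shows that $\tau(b)=q(P\{T>b\})$ is convex for $b\ge b_0=T(1,\dots,1)$. The generalized inverse $\psi(u)=\inf\{b\ge b_0:\tau(b)\le u\}$ is then convex and nonincreasing, which proves (i).

The function $B$ is increasing, and it is convex up to $u=(k-1)/(n-1)$. If $k<n$ it is strictly concave beyond that point. Composition with $\tau$ gives the convexity statements, and Wilkinson's test gives sharpness.

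Finally, a binomial variable with mean greater than one is at least its mean with probability greater than $1/4$ (Greenberg and Mohri, 2014). Since $k-1<n(k-1)/(n-1)\le k$, this gives $\alpha^*>1/4$. ∎

In particular, for $k\ge2$, linear interpolation in $b$ between exact tail probabilities below $1/4$ always gives a conservative $p$-value.

## 5. Discussion

Among one-sided boundary tests of order $k$, Wilkinson's test plays the role that half-spaces play in Gaussian space. Its power is linear in the sampling distribution on the Beta quantile scale, and the power of every other such test is convex on that scale.

For a global test with $k_0=1$, direct application of the theorems gives only the classical inequalities of Section 2.3. The new results still apply to the part of the statistic with $j\ge k$, whose rejection probability is a lower bound for the power.

The modified higher criticism statistic, which discards terms with $p_{(j)}<1/n$, is not monotone and is not covered. The variant that replaces such $p$-values by $1/n$ is covered. At threshold $b>0$ it has order $\lceil1+b(1-1/n)^{1/2}\rceil$.

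We have not proved that the power curves of higher criticism and Berk–Jones cross at most once, since Corollary 3.2 compares each of them with Wilkinson's test. Nor do we know whether (3) holds for two-sided bands that no $k-1$ observations suffice to violate.

## Appendix: Proofs

Put $r=k-1$. This number stays fixed, and the inductions are on $d=n-r$. For vectors $x_i=(t_i,w_i)$ define the symmetric multilinear form

$$S(x_1,\dots,x_m)=\sum_{I\subset\{1,\dots,m\},\ |I|\le r}\ \prod_{i\in I}t_i\prod_{i\notin I}w_i .$$

Write $\langle p\rangle=(p,1-p)$, and let $x^m$ stand for $m$ copies of $x$. Then $S(\langle p_1\rangle,\dots,\langle p_m\rangle)$ is the probability of at most $r$ successes in independent trials. Three simple facts will be used for nonnegative arguments:

- $S(\langle\theta\rangle,x_1,\dots,x_m)$ is nonincreasing in $\theta$.
- At $\theta=0$ it equals $S(x_1,\dots,x_m)$.
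- It vanishes if $m>r$ and every $w_i$ is zero.

### A.1. Three lemmas

The first lemma shows how one extra trial can be absorbed into the others.

**Lemma A.1.** *Let $m>r$ and $0\le\theta\le1$. For $i=1,\dots,m$, let $x_i,y_i\in[0,\infty)^2$ have the same coordinate sum, and suppose that $S(y_i^m)\ge S(\langle\theta\rangle,x_i^m)$. Then*

$$S(y_1,\dots,y_m)\ge S(\langle\theta\rangle,x_1,\dots,x_m).$$

*Proof.* For $r=0$, multiply the hypotheses and take $m$th roots.

Let $r\ge1$. By homogeneity assume $x_i=\langle p_i\rangle$. For $0\le s\le\theta$ define $p_i(s)$ by

$$S(\langle s\rangle,\langle p_i(s)\rangle^m)=S(\langle\theta\rangle,\langle p_i\rangle^m).$$

This is possible because $p\mapsto S(\langle s\rangle,\langle p\rangle^m)$ decreases from 1 to 0, with nonzero derivative on $(0,1)$. Put

$$J(s)=S(\langle s\rangle,\langle p_1(s)\rangle,\dots,\langle p_m(s)\rangle).$$

By hypothesis the first coordinate of $y_i$ is at most $p_i(0)$, so $S(y_1,\dots,y_m)\ge J(0)$. It remains to show that $J(0)\ge J(\theta)$. By continuity we may assume $0<p_i<1$ for all $i$.

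Fix $s$ and write $p_i$ for $p_i(s)$. Let $M$ be the sum of independent Bernoulli variables $\xi_i$ with means $p_i$, and put $a_i=P\{\xi_i=1\mid M=r\}$. The $a_i$ have average $\rho=r/m$. Also

$$P\{M-\xi_i=r\}=P\{M=r\}\frac{1-a_i}{1-p_i},\qquad P\{M-\xi_i=r-1\}=P\{M=r\}\frac{a_i}{p_i}.$$

Differentiation therefore gives

$$J'(s)=-P\{M=r\}\Big[1+\sum_ip_i'\Big\{\frac{(1-s)(1-a_i)}{1-p_i}+\frac{sa_i}{p_i}\Big\}\Big]. \tag{10}$$

Apply the same formula to $m$ copies of $p_i(s)$. The derivative is then zero and the conditional probabilities all equal $\rho$. Hence

$$p_i'=-\frac{p_i(1-p_i)}{m\,\ell(p_i)},\qquad \ell(p)=(1-s)(1-\rho)p+s\rho(1-p).$$

Substituting in (10), we obtain

$$J'(s)=\frac{P\{M=r\}}{m}\sum_i(a_i-\rho)\,\frac{s-p_i}{\ell(p_i)}. \tag{11}$$

The function $(s-p)/\ell(p)$ has derivative $-s(1-s)/\ell(p)^2\le0$ in $p$. On the other hand,

$$a_i-a_j=(p_i-p_j)\,\frac{P\{M-\xi_i-\xi_j=r-1\}}{P\{M=r\}},$$

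so the $a_i$ are ordered like the $p_i$. By Chebyshev's sum inequality, (11) is nonpositive. ∎

It is convenient to reflect the order statistics and to let the interval have arbitrary length $L$. Call $A\subset\mathbb R^d$ a *lower set* if it is closed and $v'\le v\in A$ implies $v'\in A$. With $n=r+d$, define

$$V(A,L)=\frac{n!}{r!}\int_{A\cap\{L\ge v_1\ge\dots\ge v_d\ge0\}}(L-v_1)^r\,dv .$$

This is $L^n$ times the probability that the $d$ smallest of $n$ uniform variables on $[0,L]$, listed in decreasing order, form a point of $A$. Define $x(A,L)=(t,w)\in[0,\infty)^2$ by

$$t+w=L,\qquad S(x(A,L)^n)=V(A,L).$$

For $0\le s\le L$ put

$$A_s=\{v:(v_1+s,v_2,\dots,v_d)\in A\}.$$

If $d\ge2$, put also

$$A^s=\{(v_2,\dots,v_d):(v_2+s,v_2,\dots,v_d)\in A\}.$$

These are lower sets of dimensions $d$ and $d-1$. The substitution $z=v_1+s-v_2$ gives

$$V(A_s,L-s)=n\int_s^Lh(z)\,dz,\qquad h(z)=V(A^z,L-z). \tag{12}$$

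**Lemma A.2.** *Let $d\ge2$, $x(s)=x(A_s,L-s)$ and $y(s)=x(A^s,L-s)$. Then $h$ is right continuous and $x$ is continuous. At each $s<L$, $x$ has right derivative $-\langle\theta\rangle$ for some $\theta=\theta(s)\in[0,1]$, and*

$$S(y(s)^{n-1})=S(\langle\theta\rangle,x(s)^{n-1}). \tag{13}$$

*Proof.* The lemma implies the following statement:

$$\text{the first coordinate of }x(A_s,L-s)\text{ is continuous and nonincreasing in }s. \tag{14}$$

Statement (14) also holds for $d=1$, since for $A=(-\infty,a]$ that coordinate is $(L-\max(a,s))^+$. By induction we may therefore assume (14) in dimension $d-1$.

Write $x(s)=(t(s),w(s))$ and $y(s)=(\tilde t(s),\tilde w(s))$. Continuity of $x$ follows from (12). Since $A$ is a lower set, for $\delta>0$,

$$(A^s)_\delta\subset A^{s+\delta}\subset A^s.$$

Together with (14), these inclusions show that $h$ is right continuous and that $\tilde t$ is nonincreasing. We next show that

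$$S(\langle1\rangle,x(s)^{n-1})\le h(s)\le S(\langle0\rangle,x(s)^{n-1}). \tag{15}$$

*Upper bound.* Since $\tilde t$ is nonincreasing,

$$h(z)\ge S\big((\tilde t(s),L-z-\tilde t(s))^{n-1}\big)\qquad\text{for }s\le z\le L-\tilde t(s).$$

We have $\partial_wS((t,w)^n)=nS((t,w)^{n-1})$ and $S((t,0)^n)=0$. Integrating in (12) therefore gives $S(x(s)^n)\ge S(y(s)^n)$. Hence $t(s)\le\tilde t(s)$, and so

$$h(s)=S(y(s)^{n-1})\le S(x(s)^{n-1}).$$

*Lower bound.* This is trivial if $r=0$, so let $r\ge1$. Replacing $A$ by $A_s$ and rescaling, we may take $s=0$ and $L=1$.

Under $P_m$, for $m=n$ or $n-1$, let $v_1\ge\dots\ge v_d$ be the $d$ smallest of $m$ uniform variables. Let $H_m$ be the distribution function of $v_1$. The vector $v/v_1$ is independent of $v_1$, and its law does not depend on $m$. Up to a null set, $\{v\in A\}=\{v_1\le Z\}$, where $Z\in[0,1]$ is a function of $v/v_1$. Thus

$$EH_n(Z)=V(A,1)=H_n(w(0)).$$

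The ratio $H_{n-1}'(z)/H_n'(z)$ is proportional to $1/(1-z)$, so $H_{n-1}\circ H_n^{-1}$ is convex. By Jensen's inequality,

$$h(0)=P_{n-1}\{(v_2,v_2,v_3,\dots,v_d)\in A\}\ge P_{n-1}\{v\in A\}=EH_{n-1}(Z)\ge H_{n-1}(w(0)).$$

The last expression equals $S(\langle1\rangle,x(0)^{n-1})$. This proves (15).

*The derivative.* Suppose first that $t(s)$ and $w(s)$ are both positive. Implicit differentiation of $S(x(s)^n)=n\int_s^Lh$ from the right shows that $x$ has right derivative $-\langle\theta\rangle$, where the real number $\theta$ satisfies (13). The right side of (13) is strictly decreasing in $\theta$, so (15) gives $0\le\theta\le1$.

If $w(s)=0$, then $h$ and $w$ vanish on $[s,L)$, and the conclusion holds with $\theta=1$. If $t(s)=0$, then (12) and the bound $h(z)\le(L-z)^{n-1}$ force equality in that bound on $[s,L)$. Hence $t$ vanishes there, and the conclusion holds with $\theta=0$. ∎

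**Lemma A.3.** *Let $D$ be continuous on $\prod_i[0,\sigma_i]$. Suppose that at each point $s\ne\sigma$ there is an $i$ with $s_i<\sigma_i$ for which the right partial derivative $\partial_iD(s)$ exists and is nonpositive. Then $D(0)\ge D(\sigma)$.*

*Proof.* For $\eta>0$, the function $D(s)-\eta\sum_is_i$ can attain its minimum only at $\sigma$. Let $\eta\to0$. ∎

### A.2. Proof of Theorem 2.1

The half-lines $I_k\subset\dots\subset I_n$ divide the line into cells, possibly empty, numbered $0,\dots,d$ from the left. If $N_j$ is the number of observations in cell $j$, then $E^c$ is the event

$$N_0+\dots+N_j\le r+j,\qquad j=0,\dots,d-1. \tag{16}$$

For finite measures $\mu_i$ on $\{0,\dots,d\}$, let $f(\mu_1,\dots,\mu_n)$ be the product measure of (16). If $\mu_i$ has total mass $L_i$, the quantile transformation gives $f(\mu_i^n)=V(A_i,L_i)$, where

$$A_i=\{v:v_j\le\mu_i\{j,\dots,d\}\text{ for }j=1,\dots,d\}.$$

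For a probability measure, $x(A_i,1)=\langle\tau(F_i)\rangle$. So it suffices to prove

$$f(\mu_1,\dots,\mu_n)\ge S(x(A_1,L_1),\dots,x(A_n,L_n)). \tag{17}$$

For $d=1$ this is an identity. Let $d\ge2$, and assume (17) for $d-1$.

Let $\delta_j$ be the unit mass at $j$, and put $f^*=f(\delta_1,\cdot)$. With one observation placed in cell 1, (16) becomes the corresponding system for $n-1$ observations, with cells 0 and 1 merged. Thus the induction hypothesis applies to $f^*$. Moving an observation to the right preserves (16), so

$$f(\delta_j,\cdot)\ge f^*\qquad\text{for }j\ge1. \tag{18}$$

Let $\sigma_i=\mu_i\{1,\dots,d\}$. For $0\le s\le\sigma_i$, form $\mu_i(s)$ by removing mass $s$ from $\mu_i$, first from cell 1, then from cell 2, and so on. Then

$$\mu_i(s)\{j,\dots,d\}=\min(\mu_i\{j,\dots,d\},\sigma_i-s)\qquad\text{for }j\ge1.$$

Let $x_i,y_i,\theta_i$ be the functions of Lemma A.2 for $(A_i,L_i)$. The last display shows that

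$$f(\mu_i(s)^n)=S(x_i(s)^n),\qquad f^*(\mu_i(s)^{n-1})=S(y_i(s)^{n-1}).$$

On $\prod_i[0,\sigma_i]$ define

$$D(s)=f(\mu_1(s_1),\dots,\mu_n(s_n))-S(x_1(s_1),\dots,x_n(s_n)).$$

The measure $\mu_i(\sigma_i)$ is carried by cell 0, and $x_i(\sigma_i)$ has second coordinate zero. Hence $D(\sigma)=0$.

Fix $s\ne\sigma$ and suppress the arguments $s_j$. Among the indices with $s_j<\sigma_j$, let $i$ be one with the largest $\theta_j$. Then

$$S(y_j^{n-1})\ge S(\langle\theta_i\rangle,x_j^{n-1})\qquad\text{for every }j. \tag{19}$$

If $s_j<\sigma_j$, this follows from (13). If $s_j=\sigma_j$, the right side is zero because $n-1>r$.

The right derivative of $\mu_i(s_i)$ is $-\delta_l$ for some $l\ge1$. Using in turn (18), the induction hypothesis, and Lemma A.1 with (19), we obtain

$$\begin{aligned}
\partial_iD(s)&\le-f^*((\mu_j)_{j\ne i})+S(\langle\theta_i\rangle,(x_j)_{j\ne i})\\
&\le-S((y_j)_{j\ne i})+S(\langle\theta_i\rangle,(x_j)_{j\ne i})\\
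&\le0 .
\end{aligned}$$

Lemma A.3 gives $D(0)\ge0$, which is (17). ∎

### A.3. Proof of Theorem 2.2

Reflect the sets by $v=\mathbf 1-u$ and extend them downward to lower sets in $\mathbb R^d$. Each then contains the origin. We have $x(\lambda A,\lambda L)=\lambda x(A,L)$. It therefore suffices to prove that if $A_0,A_1,A$ are lower sets containing the origin and $A\supset A_0+A_1$, then

$$V(A,L_0+L_1)\ge S\big(\{x(A_0,L_0)+x(A_1,L_1)\}^n\big). \tag{20}$$

For $d=1$ and $a\in[0,\infty]$, the second coordinate of $x((-\infty,a],L)$ is $\min(a,L)$. This is superadditive in $(a,L)$, which gives (20).

Let $d\ge2$, and assume (20) for $d-1$. For $i=0,1$, let $x_i,y_i,\theta_i$ be the functions of Lemma A.2 for $(A_i,L_i)$, and put

$$\sigma_i=\max\{z\in[0,L_i]:(z,0,\dots,0)\in A_i\}.$$

The slice $A_i^z$ contains the origin for $z\le\sigma_i$. By (12), $x_i(\sigma_i)$ has second coordinate zero. With $L=L_0+L_1$ and $s=s_0+s_1$, define on $[0,\sigma_0]\times[0,\sigma_1]$

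$$D(s_0,s_1)=n\int_s^LV(A^z,L-z)\,dz-S\big(\{x_0(s_0)+x_1(s_1)\}^n\big).$$

Then $D(\sigma_0,\sigma_1)\ge0$.

At any other point choose $i$ as in the preceding proof, so that (19) holds for $j=0,1$. Since $A^s\supset A_0^{s_0}+A_1^{s_1}$, the induction hypothesis gives

$$n^{-1}\partial_iD\le-S((y_0+y_1)^{n-1})+S(\langle\theta_i\rangle,(x_0+x_1)^{n-1}).$$

Expand both terms by multilinearity and apply Lemma A.1 to each of the $2^{n-1}$ corresponding pairs. This shows that $\partial_iD\le0$. Lemma A.3 and (12) now give (20). ∎

### A.4. Derivation of (2) from Theorem 2.2

For a standard normal vector $Y$, write $\mathcal M(g)=\Phi^{-1}\{E\Phi(g(Y))\}$. We first show that for Lipschitz functions satisfying

$$g((1-\lambda)y_0+\lambda y_1)\ge(1-\lambda)g_0(y_0)+\lambda g_1(y_1)\quad\text{for all }y_0,y_1, \tag{21}$$

one has

$$\mathcal M(g)\ge(1-\lambda)\mathcal M(g_0)+\lambda\mathcal M(g_1). \tag{22}$$

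*One variable, Lipschitz constant at most $1/2$.* Let $Z$ be standard normal and independent of $Y$. The variables $Y_\pm=(2Z\pm Y)/\sqrt5$ are standard normal with correlation $3/5$. The event $\{Z+g(Y)\ge0\}$ is increasing in $(Y_+,Y_-)$, has probability $E\Phi(g(Y))$, and has a null boundary.

The pair $(Y_+,Y_-)$ is also the limit in law of the standardized pair $(U_{(3n/8)},U_{(5n/8)})$. Pull the three events back to $[0,1]^d$ through this affine standardization, and take $k=3n/8$. By (21), Theorem 2.2 applies for large $n$. The standardized values of $\tau$ converge to $-\mathcal M(g)$, $-\mathcal M(g_0)$ and $-\mathcal M(g_1)$. This proves (22).

*General Lipschitz functions.* For $\delta\ge0$ the function $u\mapsto\Phi(\Phi^{-1}(u)+\delta)$ is concave, so $\mathcal M(g+\delta)\le\mathcal M(g)+\delta$. Applying $\mathcal M$ in one variable therefore does not increase the Lipschitz constants in the others. By the first step it also preserves (21). Iteration proves (22) in any dimension when each coordinate has Lipschitz constant at most $1/2$. Writing $Y=(Y_1+\dots+Y_m)/\sqrt m$ with independent copies $Y_j$ and $m$ large removes that restriction.

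*Sets.* Let $A_0,A_1$ be compact with positive measure, and let $A=(1-\lambda)A_0+\lambda A_1$. The functions $g_i=a-b\,\mathrm{dist}(\cdot,A_i)$ and $g=a-b\,\mathrm{dist}(\cdot,A)$ satisfy (21). Letting $b\to\infty$ and then $a\to\infty$ in (22) gives (2). Borel sets of positive measure follow by inner approximation. ∎

## References

Arab, I., Oliveira, P. E. and Wiklund, T. (2021). Convex transform order of Beta distributions with some consequences. *Statist. Neerlandica* **75** 238–256.

Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* **47** 47–59.

Borell, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* **337** 663–666.

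Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Ann. of Math.* **192** 821–891.

Bretagnolle, J. (1981). Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti. *Colloq. Internat. CNRS* **307** 39–44.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53** 281–301.

Frey, J. (2008). Optimal distribution-free confidence bands for a distribution function. *J. Statist. Plann. Inference* **138** 3086–3098.

Greenberg, S. and Mohri, M. (2014). Tight lower bound on the probability of a binomial exceeding its expectation. *Statist. Probab. Lett.* **86** 91–98.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27** 713–721.

Ivanisvili, P. (2019). A boundary value problem and the Ehrhard inequality. *Studia Math.* **246** 257–293.

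Jeng, X. J., Cai, T. T. and Li, H. (2013). Simultaneous discovery of rare and common segment variants. *Biometrika* **100** 157–172.

Li, J. and Siegmund, D. (2015). Higher criticism: $p$-values and criticism. *Ann. Statist.* **43** 1323–1350.

Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34** 373–393.

Stanley, R. P. and Pitman, J. (2002). A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. *Discrete Comput. Geom.* **27** 603–634.

van Handel, R. (2018). The Borell–Ehrhard game. *Probab. Theory Related Fields* **170** 555–585.

van Zwet, W. R. (1964). *Convex Transformations of Random Variables.* Mathematisch Centrum, Amsterdam.

Walther, G. (2013). The average likelihood ratio for large-scale multiple testing and detecting sparse mixtures. *IMS Collections* **9** 317–326.

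Wilkinson, B. (1951). A statistical consideration in psychological research. *Psychol. Bull.* **48** 156–158.
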